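# Potts Models on which Tempering Mixes Torpidly for All Interpolants of a Given Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulated tempering and swapping reach a target distribution through a sequence of interpolating distributions. Bhatnagar and Randall showed that varying the temperature is a poor way to interpolate for the mean-field Potts model, and that the bottleneck disappears when the interpolants are reweighted by a function of the color counts. This raises the question of whether a reweighting of this kind exists on every graph.

We show that it does not. For every $q\ge3$ we construct regular expanders of bounded degree on which, for an interval of temperatures, both algorithms need time $e^{\Omega(n)}$ for the ferromagnetic $q$-state Potts model, whatever functions of the energy and the color counts are used as interpolants. We then allow arbitrary functions of the numbers of colored subgraphs with at most $k$ vertices. For every fixed $k$ and $q\ge2$ we construct dense graphs, with some vertices pinned to fixed colors, on which the same bound holds for an interval of temperatures. In both results the interpolants may be tailored to the graph, their number is unrestricted, and each move may recolor up to a small constant fraction of the vertices.

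## 1 Introduction

A local Markov chain converges slowly when its stationary distribution has several modes separated by states of very small weight. Simulated tempering [14] and swapping [8] try to go around such bottlenecks by coupling the target to a sequence of other distributions, the *interpolants*. Traditionally these are the same model at higher temperatures. Madras and Zheng [13] proved that this choice succeeds for the mean-field Ising model. Bhatnagar and Randall [2] proved that it fails for the mean-field 3-state Potts model, whose phase transition is first order.

They also observed that the interpolants are ours to choose. Their Flat-Swap algorithm multiplies each one by a power of a multinomial coefficient, which dampens the entropy and removes the bad cut. A lower bound for one sequence of interpolants therefore says little about the method as a whole. Here we look for cuts that survive every choice from a large class.

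**1.1 Choosing the interpolants.** The torpid mixing result was extended to arbitrary temperature schedules of polynomial length [3], and Woodard, Schmidler and Huber [18] gave general conditions under which a tempered family mixes torpidly. Ebbers and Löwe [5] showed that the equi-energy sampler also fails on the mean-field Potts model near criticality. On the positive side, Rudzis [16] recently obtained a polynomial relaxation time for the mean-field $q$-state model, again by building the entropy into the interpolants.

In physics, reweighting by the energy or the magnetization is known as multicanonical or umbrella sampling [1, 17]. Neuhaus and Hager [15] argued, by heuristics and simulation, that barriers can remain after such a reweighting. The hardness theorem of Goldberg and Jerrum [9] gives conditional evidence against any efficient sampler for the ferromagnetic Potts model on all graphs. We know of no earlier unconditional bound for this model that covers all functions of the energy and the color counts, or all functions of subgraph counts.

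**1.2 Results.** We prove two exponential lower bounds for the ferromagnetic Potts model. Each applies to tempering and to swapping, with any number of interpolants, provided that a level move recolors at most a small constant fraction of the vertices. The interpolants need not be smooth or efficiently computable.

Theorem 3.1 concerns interpolants that are functions of the energy and the color counts. This class contains ordinary tempering, Flat-Swap, and multicanonical weights in either or both variables. For $q\ge3$ we give bounded-degree regular expanders, with no external field, on which the whole class fails over an interval of temperatures.

One might respond by recording more about a configuration, such as the number of edges with each pair of colors, or the number of monochromatic triangles. We say that an interpolant has *order $k$* if it is a function of the counts of all colored subgraphs on at most $k$ vertices. Theorem 4.1 gives, for each fixed $k$ and $q\ge2$, dense connected graphs with pinned vertices on which all interpolants of order $k$ fail over an interval of temperatures.

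The second proof is inspired by the Gibbs phase rule. We tune many different mean-field systems so that each has two phases at the target temperature. By choosing how many copies of each system are in each phase, we can produce any nearby value of the subgraph counts at almost no cost in free energy. No constraint on those counts can then push an individual copy out of its phase.

Two ideas in the constructions come from earlier work. Gadgets tuned to phase coexistence appear in [9]. Graphs with many components in different phases were used for the fixed-magnetization Ising model by Carlson, Davies, Kolla and Perkins [4] and by Kuchukova, Pappik, Perkins and Yap [10].

## 2 Preliminaries

**2.1 The Potts model.** Let $G$ be a graph on $n$ vertices. Some vertices may be *pinned* to fixed colors in $\{1,\dots,q\}$, and the others are *free*. The state space $\Omega$ consists of all colorings of the free vertices. Let $H(x)$ be the number of monochromatic edges, which we call the energy, and let $\sigma(x)$ be the vector of color counts. The Gibbs distribution at inverse temperature $\beta>0$ is $\pi(x)\propto e^{\beta H(x)}$.

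Let $\Delta$ be the simplex of probability vectors on the $q$ colors, and let $s(p)=-\sum_c p_c\ln p_c$. We write $|\cdot|$ for the Euclidean norm. By Stirling's formula, the number of colorings of $N$ vertices with a given vector of proportions within $O(1/N)$ of $p$ is $e^{Ns(p)+O(\log N)}$. The first-order transition of the mean-field model is described by the following result.

**THEOREM 2.1.** (Ellis and Wang [6]) *Let $q\ge3$ and $b_c=\frac{2(q-1)}{q-2}\ln(q-1)$. For $b\ge0$, every maximizer of $\frac b2|p|^2+s(p)$ on $\Delta$ is either uniform or has a coordinate that is at least $(q-1)/q$. Maximizers of the second kind exist whenever $b\ge b_c$.*

**2.2 Markov chains.** The *mixing time* $\tau$ is the number of steps after which a chain is within total variation distance $1/4$ of stationarity from every starting state. For a reversible ergodic chain,

$$\tau\ge\Big(\frac1{Gap}-1\Big)\ln2,\qquad Gap=\min_f\frac{\frac12\mathbb E\,(f(X_1)-f(X_0))^2}{\operatorname{Var}f(X_0)},\tag{2.1}$$

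where $X_0$ is stationary and $f$ is nonconstant [11]. If the chain is not ergodic, then $\tau=\infty$.

Fix positive distributions $\rho_0,\dots,\rho_M$ on $\Omega$ with $\rho_M=\pi$. For each $i$, fix a chain $P_i$ that is reversible with respect to $\rho_i$. Its steps are the *level moves*. They are *$\gamma$-local* if each recolors at most $\gamma n$ vertices. Single-site Metropolis moves are $\gamma$-local for every $\gamma>0$ once $n$ is large.

**2.2.1 Simulated tempering.** The states are pairs $(x,i)$, with stationary probabilities $\rho_i(x)/(M+1)$. A step either updates $x$ by $P_i$, or proposes to replace $i$ by $i\pm1$ and accepts with the Metropolis probability.

**2.2.2 Swapping.** The states are tuples $(x_0,\dots,x_M)$, with stationary probabilities $\prod_i\rho_i(x_i)$. A step either updates one $x_i$ by $P_i$, or proposes to exchange two coordinates and accepts with the Metropolis probability.

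**2.3 Interpolants and cuts.** A *pattern* is a graph in which each vertex has a color and is marked free or pinned.

**DEFINITION 2.1.** *The $k$-census of $x$ lists the number of induced copies in $(G,x)$ of every pattern with at most $k$ vertices. A distribution $\rho$ has order $k$ if $\rho(x)$ depends only on the $k$-census of $x$.*

For $U\subset\Omega$, let $\partial U$ be the set of configurations in $U$ within Hamming distance $\gamma n$ of $\Omega\setminus U$. A *fiber* of a function $T$ on $\Omega$ is a nonempty set of the form $\{x:T(x)=t\}$. The next lemma, a standard bottleneck argument (compare [18]), reduces both theorems to counting.

**LEMMA 2.1.** *Fix $c>0$ and let $n$ be sufficiently large. Suppose that every fiber $\mathcal F$ of $T$ satisfies $|\mathcal F\cap\partial U|\le\varepsilon|\mathcal F|$, that $0<\pi(U)\le1/2$, and that $\varepsilon\le e^{-3cn}\pi(U)$. If every $\rho_i$ is a function of $T$ and the level moves are $\gamma$-local, then tempering and swapping both have $\tau\ge e^{cn}$.*

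*Proof.* Each $\rho_i$ is a mixture of uniform distributions on fibers, so $\rho_i(\partial U)\le\varepsilon$. The stationary flow of $P_i$ out of $U$ is therefore at most $\varepsilon$, and by reversibility so is the flow into $U$.

For swapping, let $f$ count the coordinates that lie in $U$. Exchanges do not change $f$, so the numerator in (2.1) is at most $\varepsilon$. The coordinates are independent, so $\operatorname{Var}f\ge\pi(U)/2$. Hence $Gap\le2e^{-3cn}$.

For tempering, start at level $M$ from $\pi$ conditioned either on $U$ or on its complement. After $t$ steps, the state $(x,i)$ has probability at most $\rho_i(x)/\pi(U)$, and at most $t+1$ levels are reachable. The probability of crossing the cut in the first $t$ steps is thus at most $t^2\varepsilon/\pi(U)$. At $t=\lceil e^{cn}\rceil$ the two laws are still at distance $1-o(1)$ from each other. ∎

## 3 Torpid Mixing for All Functions of the Energy and the Color Counts

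In this section $q\ge3$ and no vertex is pinned. The graph has $q$ large blocks and many small ones, each behaving like a mean-field model. The cut requires the $c$th large block to be dominated by color $c$, for every $c$. To cross it, some large block must pass through a partly ordered state. We will show that the same energy and color counts can be achieved with more entropy by using the small blocks instead.

**3.1 Block profiles.** Let

$$\mathcal B=\Big\{(p^1,\dots,p^q)\in\Delta^q:\ \tfrac35\le\min_c p^c_c\le\tfrac58\Big\}.$$

**LEMMA 3.1.** *There are an integer $L$ and a constant $\eta_0>0$ with the following property. For each $(p^1,\dots,p^q)\in\mathcal B$ there are $y^1,\dots,y^{qL}\in\Delta$ with the same average as the $p^c$, such that the averages of $|y^j|^2$ and $s(y^j)$ exceed those of $|p^c|^2$ and $s(p^c)$, respectively, by at least $\eta_0$.*

*Proof.* Let $\mathcal C$ be the convex hull of the points $(y,|y|^2,s(y))$ with $y\in\Delta$. Let $(\bar p,\bar e,\bar s)$ be the average of the $q$ points corresponding to $p^1,\dots,p^q$. We claim that $\mathcal C$ meets $\{\bar p\}\times(\bar e,\infty)\times(\bar s,\infty)$.

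Otherwise a hyperplane separates these two convex sets. It gives a nonconstant function

$$\langle h,y\rangle+b|y|^2+\alpha s(y),\qquad b,\alpha\ge0,$$

that is maximized over $\Delta$ by every $p^c$. We have $p^c_c>p^c_{c'}$ for $c'\ne c$, so exchanging these two coordinates shows that $h_c\ge h_{c'}$. This holds for all pairs. Hence $h$ is a constant vector and $(b,\alpha)\ne(0,0)$.

If $\alpha=0$, the maximizers are the vertices of $\Delta$. If $\alpha>0$, Theorem 2.1 says that their largest coordinate is at most $1/3$ or at least $2/3$. Both cases are impossible, since some $p^c$ has its largest coordinate in $[3/5,5/8]$. This proves the claim.

We now have a finite mixture of points of $\Delta$, with mean $\bar p$, that strictly improves both averages. Move its atoms slightly toward the interior point $\bar p$, approximate its weights by rationals, and translate all atoms by one small vector to restore the mean. A further translation handles every point of $\mathcal B$ near the given one. By compactness, finitely many such neighborhoods cover $\mathcal B$. Take $L$ to be a common denominator of all the weights. ∎

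Cover $\Delta$ by finitely many convex cells, on each of which $|p|^2$ and $s(p)$ vary by at most $\eta_0/2$. Let $K$ be $qL$ times the number of cells. Partition $n=(qL+K)N$ vertices into $q$ *large* blocks of size $LN$, numbered $1,\dots,q$, and $K$ *small* blocks of size $N$. Let $w_j$ be the fraction of the vertices in block $j$.

The *profile* $\mathbf p=(p^j)$ of a configuration lists the color proportions in each block. Its *mean* is $\sum_jw_jp^j$, and we put

$$E(\mathbf p)=\sum_jw_j|p^j|^2,\qquad S(\mathbf p)=\sum_jw_js(p^j).$$

**LEMMA 3.2.** *There is $\eta>0$, depending only on $q$, such that the following holds. If $(p^1,\dots,p^q)\in\mathcal B$, then there are profiles $\mathbf p'$ and $\mathbf p''$ with the same mean as $\mathbf p$ such that*

$$E(\mathbf p')\le E(\mathbf p)-\eta,\qquad E(\mathbf p'')\ge E(\mathbf p)+\eta,$$

*and $S\ge S(\mathbf p)+\eta$ on the whole segment from $\mathbf p'$ to $\mathbf p''$.*

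*Proof.* Some cell contains the proportions of $qL$ small blocks. Let $z$ be their average. Together these blocks have the same weight $qw_1$ as the large blocks. To form $\mathbf p''$, give every large block the proportions $z$, and give the chosen small blocks the proportions $y^1,\dots,y^{qL}$ of Lemma 3.1. The mean is unchanged, and both $E$ and $S$ increase by at least $qw_1\eta_0/2$.

To form $\mathbf p'$, give every block the mean of $\mathbf p$. Then $E$ decreases by the weighted variance of the $p^j$, which is at least $w_1|p^1-p^2|^2/2\ge w_1/50$. Concavity of $s$ gives $S(\mathbf p')\ge S(\mathbf p'')$, and hence the bound on the segment. ∎

**3.2 Slow mixing.** We now add the edges. Fix a large even integer $D$. On each block place a $D$-regular graph whose nontrivial eigenvalues have absolute value at most $3\sqrt D$. Such graphs exist for all large sizes by Friedman's theorem [7].

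Cut the blocks into pieces of size $N$, and arrange the pieces in a cycle so that consecutive pieces lie in different blocks. This is possible because $K\ge qL$. Join consecutive pieces by perfect matchings. The resulting graph $G$ is regular of degree $d=D+2$. It is an expander, since it consists of boundedly many expanders linked by matchings of linear size.

Let $A_G$ be the adjacency matrix, and let $\Pi$ be the matrix that averages over blocks. Then $\|A_G/d-\Pi\|\le\lambda$, where $\lambda=(3\sqrt D+4)/d$. Applying this to the indicator vectors of the color classes, we find that a configuration $x$ with profile $\mathbf p$ satisfies

$$\Big|\frac{2H(x)}{dn}-E(\mathbf p)\Big|\le\lambda.\tag{3.1}$$

Implicit constants below may depend on $q$ and $d$.

**LEMMA 3.3.** *Suppose $\lambda\le\eta/3$. Let $x$ have profile $\mathbf p$ with $(p^1,\dots,p^q)\in\mathcal B$. Then the fiber $\mathcal F$ of $(H,\sigma)$ that contains $x$ has size at least $e^{n(S(\mathbf p)+\eta)-O(\log n)}$.*

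*Proof.* The interpolants are arbitrary, so we must match the energy exactly. Choose $2d$ pairs of vertices $(v,v')$ whose $4d$ closed neighborhoods are disjoint, and let $R$ be the union of these neighborhoods. Define a coloring of $R$ as follows. The vertex $v$ has color 1, one of its neighbors has color 2, and its other neighbors have color 3. The vertex $v'$ has color 2, and all its neighbors have color 3. Exchanging the colors of $v$ and $v'$ then preserves $\sigma$ and increases $H$ by exactly one.

Take $n+1$ equally spaced points on the segment of Lemma 3.2, from $\mathbf p'$ to $\mathbf p''$, and round them to attainable profiles $\mathbf p_0,\dots,\mathbf p_n$. Order each block uniformly at random. Let $X_t$ be the configuration with profile $\mathbf p_t$ whose colors are nondecreasing along each of these orders. Then $X_t$ is uniform among the configurations with its profile, and $X_t$ and $X_{t+1}$ differ at $O(1)$ vertices.

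Form $Y_t$ from $X_t$ by overwriting $R$ with the coloring above, and then recoloring $O(1)$ vertices outside $R$ so that $\sigma(Y_t)=\sigma(x)$. This is possible because $\sigma(X_t)=\sigma(x)+O(1)$ and every color is used $\Omega(n)$ times. Join $Y_t$ to $Y_{t+1}$ by $O(1)$ exchanges of the colors of two vertices outside $R$. Each exchange changes $H$ by at most $2d$.

By (3.1), $H(Y_0)<H(x)<H(Y_n)$ for large $n$. Some configuration on the path therefore has energy between $H(x)-2d$ and $H(x)$. Exchanging the colors in the appropriate number of pairs $(v,v')$ takes it into $\mathcal F$.

Thus, with probability one, some $X_t$ lies within Hamming distance $O(1)$ of $\mathcal F$. There are at most $n^{O(1)}|\mathcal F|$ such configurations, so a union bound gives

$$1\le(n+1)\,n^{O(1)}\,|\mathcal F|\,e^{-n(S(\mathbf p)+\eta)+O(\log n)}.\qquad∎$$

**THEOREM 3.1.** *For every $q\ge3$ and $B>b_c$ there are a degree $d$, constants $c,\gamma>0$, and an infinite family of $d$-regular expanders with the following property. Let $b_c\le\beta d\le B$, and let $\rho_0,\dots,\rho_M=\pi$ be any distributions that depend only on $(H,\sigma)$. Then tempering and swapping with $\gamma$-local level moves have mixing time at least $e^{cn}$.*

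*Proof.* Choose $D$ so large that $\lambda\le\min\{\eta/3,\eta/(4B)\}$. Let $U$ be the set of configurations with $p^c_c\ge3/5$ for all $c\le q$, and let $\gamma=w_1/40$. Then the large blocks of every configuration in $\partial U$ have proportions in $\mathcal B$.

There are $n^{O(1)}$ profiles, and at most $e^{nS(\mathbf p)}$ configurations have profile $\mathbf p$. By Lemma 3.3, every fiber of $(H,\sigma)$ satisfies

$$|\mathcal F\cap\partial U|\le e^{-\eta n+O(\log n)}|\mathcal F|.$$

Put $b=\beta d$. By (3.1), the logarithm of the total unnormalized Gibbs weight of a profile is $n\big(\frac b2E(\mathbf p)+S(\mathbf p)\big)$, up to an error of $b\lambda n/2+O(\log n)$. By Theorem 2.1, this expression has a maximizer with $p^c_c\ge2/3$ for all $c\le q$. Therefore

$$\pi(U)\ge e^{-B\lambda n-O(\log n)}\ge e^{-\eta n/4-O(\log n)}.$$

Interchanging colors 1 and 2 maps $U$ into its complement, so $\pi(U)\le1/2$. Lemma 2.1 applies with $c=\eta/5$ for all large $N$. ∎

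## 4 Torpid Mixing for All Interpolants of Order $k$

Lemma 3.1 relied on knowing the phases of the Potts model at every temperature. That approach is not available for general $k$-wise interactions. We instead construct a model in which we only need to understand the phases of the target.

**THEOREM 4.1.** *For every $q\ge2$ and $k\ge2$ there are constants $c,\gamma>0$ and $0<b_1<b_2$, and an infinite family of connected graphs with pinned vertices, with the following property. Let $b_1\le\beta n\le b_2$, and let $\rho_0,\dots,\rho_M=\pi$ be any distributions of order $k$. Then tempering and swapping with $\gamma$-local level moves have mixing time at least $e^{cn}$.*

**4.1 Gadgets with two phases.** Let $r=2q$. A *gadget* with parameters $\omega=(a,h)$ consists of a clique of free vertices, divided into classes of sizes $a_1,\dots,a_r$, together with some pinned vertices. For each class $i$ and color $c$, there are $h_{ic}$ vertices pinned to color $c$ and adjacent exactly to the vertices of class $i$. Write $h_i=(h_{i1},\dots,h_{iq})$.

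For positive real parameters, the gadget *at scale $N$* has sizes $\lfloor Na_i\rfloor$ and $\lfloor Nh_{ic}\rfloor$. The profile $\mathbf p=(p^1,\dots,p^r)\in\Delta^r$ lists the color proportions in the classes. At $\beta=1/N$ the total weight of a profile is $e^{N\psi_\omega(\mathbf p)+O(\log N)}$, where

$$\psi_\omega(\mathbf p)=\frac12\Big|\sum_ia_ip^i\Big|^2+\sum_ia_i\langle h_i,p^i\rangle+\sum_ia_is(p^i).\tag{4.1}$$

The first two terms come from the energy and the last is the entropy. We call $(\omega,\mathbf p^+,\mathbf p^-)$ *balanced* if $\omega$ is positive and $\psi_\omega$ has exactly two maximizers, $\mathbf p^+$ and $\mathbf p^-$. These are the *phases* of the gadget.

For $z\in\mathbb R^q$, put $Z(z)=\sum_ce^{z_c}$ and $\operatorname{sm}(z)=(e^{z_c}/Z(z))_c$. Consider

$$\sum_ia_i\big(\langle\mu+h_i,p^i\rangle+s(p^i)\big)-\tfrac12|\mu|^2 .$$

Maximizing over $\mu\in\mathbb R^q$ gives $\psi_\omega(\mathbf p)$. Maximizing over $\mathbf p$ gives

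$$g_\omega(\mu)=\sum_ia_i\ln Z(\mu+h_i)-\tfrac12|\mu|^2.$$

The maximizers of $\psi_\omega$ and $g_\omega$ therefore correspond under $\mu=\sum_ia_ip^i$ and $p^i=\operatorname{sm}(\mu+h_i)$. In particular, the phases are interior points of $\Delta^r$.

For a positive vector $w$, let $w\cdot p\in\Delta$ be proportional to $(w_cp_c)_c$, and let $w\cdot\mathbf p=(w\cdot p^i)_i$. Given $\mu^+$ and $\mu^-$ with equal coordinate sums, set

$$w_c=e^{\mu^-_c-\mu^+_c},\qquad p^i=\operatorname{sm}(\mu^++h_i),\qquad \ell_i=\ln\langle w,p^i\rangle.\tag{4.2}$$

Then $\operatorname{sm}(\mu^-+h_i)=w\cdot p^i$. The points $\mu^\pm$ are critical points of $g_\omega$ with equal values exactly when

$$\sum_ia_ip^i=\mu^+,\qquad\sum_ia_i(w\cdot p^i)=\mu^-,\qquad\sum_ia_i\ell_i=\frac{|\mu^-|^2-|\mu^+|^2}2.\tag{4.3}$$

The last coordinate of the second equation is redundant. Dropping it leaves $r$ linear equations in $a_1,\dots,a_r$.

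**LEMMA 4.1.** *There is a balanced triple for which both maximizers of $g_\omega$ are nondegenerate and the linear system (4.3) is nonsingular.*

*Proof.* First take $h_1=(2,2,1,\dots,1)$, with $a_1$ large and $a_2=\dots=a_r=0$. Then $\psi_\omega/a_1^2$ is uniformly close to $|p^1|^2/2$. Every maximizer of $g_\omega$ therefore lies within distance $a_1/4$ of $a_1e_c$, for some coordinate vector $e_c$. On this ball the Hessian of $g_\omega$ is $-I+O(a_1e^{-a_1/2})$, so the ball contains at most one critical point, and that point is nondegenerate. If $c\ge3$, interchanging colors $c$ and 1 would increase $\psi_\omega$. By the symmetry between colors 1 and 2, there are exactly two maximizers $\mu^\pm$. The vector $w$ in (4.2) is not constant.

We next choose $h_2,\dots,h_r$. The columns of (4.3) have the form

$$\big(p,\ (w\cdot p)_{c<q},\ \ln\langle w,p\rangle\big),$$

and a positive $h_i$ can make $p$ any interior point of $\Delta$. We claim that these columns span $\mathbb R^r$. Suppose that

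$$\langle\alpha,p\rangle+\langle\alpha',w\cdot p\rangle+\alpha''\ln\langle w,p\rangle=0$$

for all such $p$, where $\alpha'_q=0$. The logarithm is not a rational function, so $\alpha''=0$. Multiplying by $\langle w,p\rangle$ shows that $\langle\alpha,p\rangle\langle w,p\rangle$ is affine on $\Delta$, so $\alpha$ is a constant vector. Then $\alpha'$ is constant as well, and both vanish. We can therefore complete the first column to a basis.

Finally, give $a_2,\dots,a_r$ small positive values. The two nondegenerate local maxima persist, and no other point can be a global maximizer. At the unperturbed parameters, the derivative of the difference of their values with respect to $h_{11}$ is $\mu^+_1-\mu^-_1\ne0$. By the implicit function theorem, a small change in $h_{11}$ restores the tie. The system remains nonsingular by continuity. ∎

The next lemma says that polynomials cannot recognize which parameters go with a given pair of phases.

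**LEMMA 4.2.** *Suppose a polynomial $Q(\omega,\mathbf p^+,\mathbf p^-)$ vanishes on all balanced triples. Then $Q(\omega,\mathbf p,w\cdot\mathbf p)=0$ for every real $\omega$, every interior $\mathbf p\in\Delta^r$, and every positive $w$.*

*Proof.* Use as coordinates the entries of $\mu^+$, the entries of $z_i=\mu^++h_i$ for $i\le r$, and the first $q-1$ entries of $\xi=\mu^--\mu^+$. The last entry of $\xi$ is fixed by $\sum_c\xi_c=0$.

Vary these coordinates in a small neighborhood of the point given by Lemma 4.1, and solve (4.3) for $a$. The points $\mu^\pm$ are then critical points of $g_\omega$ with equal values. By nondegeneracy they are the only critical points near the two original maximizers, so they are exactly the global maximizers. We thus obtain a balanced triple at every point of an open set.

We claim that the following functions are algebraically independent on this open set:

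$$\text{the coordinates},\qquad E_{ic}=e^{z_{ic}},\qquad w_c=e^{\xi_c}\ \ (c<q),\qquad\ell_1,\dots,\ell_r.\tag{4.4}$$

A polynomial relation among them persists under analytic continuation to complex coordinates. We have $\ell_i=\ln Z(z_i+\xi)-\ln Z(z_i)$. Since $w$ is not constant, we can move $z_i$ around a simple zero of $Z(z_i+\xi)$ at which $Z(z_i)\ne0$. This adds $2\pi\sqrt{-1}$ to $\ell_i$ and returns every other function in (4.4) to its old value. A polynomial in $\ell$ that vanishes on a translate of $(2\pi\sqrt{-1}\,\mathbb Z)^r$ is zero. Hence the coefficient of each monomial in $\ell$ gives a relation among the coordinates and their exponentials alone. Shifting the coordinates by multiples of $2\pi\sqrt{-1}$ reduces this, in the same way, to relations among the exponentials. These range over an open set, so all the relations are trivial. This proves the claim.

By Cramer's rule, the value of $Q$ on our family is a rational function of the quantities (4.4), with

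$$h_i=z_i-\mu^+,\qquad p^i_c=\frac{E_{ic}}{\sum_{c'}E_{ic'}},\qquad w_q=\frac1{w_1\cdots w_{q-1}}.$$

By the claim, this rational function is identically zero. We may therefore substitute values that violate the exponential and logarithmic relations.

Take any $(a,h,\mathbf p,w)$ near the values of Lemma 4.1, with $\prod_cw_c=1$. Put $E_{ic}=p^i_c$, define $\mu^\pm$ by the first two equations of (4.3), and put $z_i=\mu^++h_i$. Choose $\ell$ near its original value so that the third equation holds. The system is still nonsingular, and its solution is $a$. Hence $Q(\omega,\mathbf p,w\cdot\mathbf p)=0$ on an open set, and by analyticity everywhere. Rescaling $w$ does not change $w\cdot\mathbf p$, so the condition on $\prod_cw_c$ can be dropped. ∎

**4.2 Counting patterns.** Consider a colored gadget with nonnegative integer parameters, in which class $i$ has $y_{ic}$ vertices of color $c$. For a pattern $F$, let $\Phi_F(h,y)$ count the maps from $F$ to the gadget that preserve colors and marks, and send each edge either to an edge or to a single free vertex. Summing over the classes that receive the vertices of $F$ shows that $\Phi_F$ is a homogeneous polynomial in $(h,y)$ of degree $|F|$, the number of vertices of $F$.

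Let $\Phi$ be the vector of these polynomials, indexed by the connected patterns with at most $k$ vertices. For a disjoint union of gadgets, the sum of $\Phi$ over the gadgets determines the $k$-census. This is the usual conversion between homomorphism counts and induced counts [12]. The number of maps is additive over gadgets when $F$ is connected, and it is multiplicative over the components of $F$. A noninjective map is an injective map from a smaller quotient pattern, so the injective counts are determined by induction. Inclusion–exclusion over nonedges then gives the induced counts.

Let $\Lambda$ be the lattice generated by all differences $\Phi(h,y)-\Phi(h,y')$ between two colorings of the same gadget, over all integer parameters. Let $V$ be its real span. Let $D_t$ be the linear map that multiplies coordinate $F$ by $t^{|F|}$. For a positive integer $t$, multiplying all sizes by $t$ shows that $D_t\Lambda\subset\Lambda$. Hence $D_tV=V=D_{1/t}V$.

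For positive real $\omega$, write $\Phi_\omega(\mathbf p)=\Phi\big(h,(a_ip^i_c)\big)$. By scaling and continuity, every difference $\Phi_\omega(\mathbf p)-\Phi_\omega(\mathbf p')$ lies in $V$. Since $k\ge2$, the energy terms in (4.1) are a fixed linear function of $\Phi_\omega(\mathbf p)$.

**LEMMA 4.3.** *There are finitely many balanced triples $(\omega_j,\mathbf p_j^+,\mathbf p_j^-)$, $1\le j\le J$, such that, writing $\Phi_j=\Phi_{\omega_j}$:*

*(i) the vectors $v_j=\Phi_j(\mathbf p_j^+)-\Phi_j(\mathbf p_j^-)$ span $V$;*

*(ii) the derivatives of the $\Phi_j$ at $\mathbf p_j^+$, in directions tangent to $\Delta^r$, span $V$.*

*Proof.* All these vectors lie in $V$, which has finite dimension. It is therefore enough to prove both statements for the family of all balanced triples. Let $\theta\in V$ and put $P(\omega,\mathbf p)=\langle\theta,\Phi_\omega(\mathbf p)\rangle$. If this polynomial does not depend on $\mathbf p\in\Delta^r$, then $\theta$ is orthogonal to $\Lambda$, so $\theta=0$.

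Suppose $\theta$ is orthogonal to all the vectors in (i). Lemma 4.2 gives $P(\omega,\mathbf p)=P(\omega,w\cdot\mathbf p)$ for every positive $w$. Letting $w_1\to\infty$ gives $P(\omega,\mathbf p)=P(\omega,(e_1,\dots,e_1))$. Thus $\theta=0$.

Suppose instead that $\theta$ is orthogonal to all the vectors in (ii). Apply Lemma 4.2 to each tangential derivative of $P$ at $\mathbf p^+$. These derivatives vanish identically, and again $\theta=0$. ∎

For an even integer $K$, take $2K$ copies of each of these $J$ gadgets. *Assign* the phase $\mathbf p_j^+$ to $K$ copies of type $j$, and the phase $\mathbf p_j^-$ to the other $K$. For a list $\mathbf P$ of profiles, one for each copy, let $\Phi(\mathbf P)$, $\psi(\mathbf P)$ and $S(\mathbf P)$ be the sums over the copies of $\Phi_j$, of $\psi_{\omega_j}$, and of the entropy term in (4.1). Let $\psi^*=\max\psi$. This maximum is attained whenever every copy is in one of its two phases.

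**LEMMA 4.4.** *There are $\delta>0$ and $C$, independent of $K$, such that the following holds for all large $K$. Suppose each profile in $\mathbf P$ is within distance $\delta$ of its assigned phase, and let $u\in V$ with $|u|\le1$. Then there is a list $\mathbf P'$ with*

$$\Phi(\mathbf P')=\Phi(\mathbf P)+u,\qquad\psi(\mathbf P')\ge\psi^*-C/K.$$

*Proof.* Implicit constants in this proof are independent of $K$ and $\delta$. Let $\mathbf P_0$ be the list of assigned phases. The vector $\Phi(\mathbf P)+u-\Phi(\mathbf P_0)$ lies in $V$ and has norm $O(K\delta+1)$. By Lemma 4.3(i), it equals $\sum_jt_jv_j$ with $t_j=O(K\delta+1)$. For small $\delta$ and large $K$ we have $|t_j|\le K/2-1$.

Put $K+\lfloor t_j\rfloor$ copies of type $j$ in the phase $\mathbf p_j^+$, and the rest in $\mathbf p_j^-$. This list has $\psi=\psi^*$, and it misses the required value of $\Phi$ by a vector $e\in V$ of norm $O(1)$.

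At least $K/2$ copies of each type are now in the phase $\mathbf p_j^+$. Move exactly $K/2$ of them to $\mathbf p_j^++\zeta_j$, where the tangent vectors $\zeta_j$ solve

$$\sum_j\big(\Phi_j(\mathbf p_j^++\zeta_j)-\Phi_j(\mathbf p_j^+)\big)=\frac{2e}K.$$

The left side is a smooth map into $V$, and its derivative at zero is onto by Lemma 4.3(ii). For large $K$ there is therefore a solution with $|\zeta_j|=O(1/K)$. Each $\mathbf p_j^+$ is an interior maximizer, so $\psi$ decreases by $K\cdot O(1/K^2)$. ∎

Shrink $\delta$ so that the two phases of each type are more than $2\delta$ apart. By compactness there is $\eta>0$ such that $\psi_{\omega_j}\le\max\psi_{\omega_j}-\eta$ at every profile whose distance from one of the phases is between $\delta/2$ and $\delta$. Now fix $K$ so large that Lemma 4.4 holds and $C/K\le\eta/2$. The $2KJ$ copies, taken at scale $N$, are the *main gadgets*.

**4.3 Slow mixing.** Rounding $\mathbf P'$ to an attainable list changes the pattern counts slightly, and an arbitrary interpolant could detect the change. We correct the error with a small number of additional vertices.

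**LEMMA 4.5.** *There is a disjoint union of auxiliary gadgets, with $o(N)$ vertices in total and with a reference coloring, that has the following property. Fix any constant $C'$ and let $N$ be large. If $e\in\Lambda$ satisfies $|e_F|\le C'N^{|F|-1}$ for all $F$, then some coloring of the auxiliary gadgets has total $\Phi$ equal to that of the reference coloring plus $e$.*

*Proof.* Choose finitely many generators of $\Lambda$, each a difference between two colorings of one gadget, and include their negatives. Choose $R\ge1$ so that every point of $V$ is within distance $R$ of $\Lambda$. There is a constant $C_0$ such that every lattice vector of norm at most $(1+2^k)R$ is a sum of generators, each used at most $C_0$ times.

Let $m=\lceil(1-\frac1{2k})\log_2N\rceil$. For each generator $v=\Phi(h,y)-\Phi(h,y')$ and each integer $0\le t<m$, take $C_0$ copies of its gadget with all sizes multiplied by $2^t$. The reference coloring has counts $2^ty'$. Switching one copy to the counts $2^ty$ adds $D_{2^t}v$ to the total. The number of vertices used is $O(2^m)=o(N)$.

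The hypothesis on $e$ gives $|D_{2^{-m}}e|=O(N^{-1/2})$, which is at most $R$ for large $N$. We can therefore choose $e_t\in\Lambda$ within distance $R$ of $D_{2^{-t}}e$, for $0\le t\le m$, with $e_0=e$ and $e_m=0$. The vectors $f_t=e_t-D_2e_{t+1}$ lie in $\Lambda$, have norm at most $(1+2^k)R$, and satisfy

$$\sum_{t<m}D_{2^t}f_t=e.$$

Write each $f_t$ as a sum of generators and switch the corresponding copies at scale $2^t$. ∎

*Proof of Theorem 4.1.* Take the disjoint union of the main and auxiliary gadgets. Add $\lceil\alpha N\rceil$ free *universal* vertices, adjacent to all other vertices, where $\alpha>0$ is a small constant chosen last. The graph is connected, and $n/N$ tends to a positive constant.

Let $T(x)$ consist of the sum of $\Phi$ over all gadgets, together with the colors of the universal vertices. Then $T$ determines the $k$-census, so every interpolant of order $k$ is a function of $T$.

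Let $U$ be the set of configurations in which every main gadget is within distance $\delta$ of its assigned phase. Choose $\gamma$ so that recoloring $\gamma n$ vertices moves each main profile by less than $\delta/2$.

*Bounding the boundary.* Let $x\in\partial U$ have main profiles $\mathbf P$, and let $\mathcal F$ be its fiber. Some main gadget is at distance at least $\delta/2$ from its assigned phase, so

$$\psi(\mathbf P)\le\psi^*-\eta.$$

Let $u_0\in\Lambda$ be the total $\Phi$ of the auxiliary gadgets in $x$, minus its value in the reference coloring. These gadgets have $o(N)$ vertices, so $u=D_{1/N}u_0\in V$ has norm $o(1)$. Lemma 4.4 gives $\mathbf P'$ with $\Phi(\mathbf P')=\Phi(\mathbf P)+u$ and $\psi(\mathbf P')\ge\psi^*-\eta/2$. The energy terms are linear in $\Phi$, so they differ by $o(1)$. It follows that

$$S(\mathbf P')\ge S(\mathbf P)+\eta/2-o(1).$$

Round $\mathbf P'$ to an attainable list. Let $x'$ be any configuration with these main profiles, with the reference coloring on the auxiliary gadgets, and with the same colors as $x$ on the universal vertices. Let $e$ be the total $\Phi$ of $x$ minus that of $x'$. Then $e\in\Lambda$, and by homogeneity

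$$D_{1/N}\,e=\Phi(\mathbf P)+u-\Phi(\mathbf P')+O(1/N)=O(1/N).$$

By Lemma 4.5 we can recolor the auxiliary gadgets of $x'$ to obtain a member of $\mathcal F$. This leaves the main gadgets untouched, so

$$|\mathcal F|\ge e^{NS(\mathbf P')-O(\log N)}.$$

On the other hand, at most $e^{NS(\mathbf P)+o(N)}$ members of $\mathcal F$ have main profiles $\mathbf P$. There are $N^{O(1)}$ possible lists, and all estimates are uniform in $x$. For large $N$, every fiber therefore satisfies

$$|\mathcal F\cap\partial U|\le e^{-\eta N/3}|\mathcal F|.\tag{4.5}$$

*Bounding the weight of $U$.* First delete the universal vertices and set $\beta=1/N$. The list of assigned phases maximizes $\psi$, so $U$ has probability at least $N^{-O(1)}$. Restoring the edges at the universal vertices, and allowing $|\beta N-1|\le\alpha$, changes $\beta H$ by $O(\alpha N)$ uniformly over configurations. Since $\eta$ does not depend on $\alpha$, we may choose $\alpha$ so that $\pi(U)\ge e^{-\eta N/6}$ for all these $\beta$ and all large $N$.

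Exchanging two main gadgets of the same type with opposite assigned phases is an automorphism of the model. It maps $U$ into its complement, so $\pi(U)\le1/2$.

These bounds and (4.5) verify the hypotheses of Lemma 2.1 for some $c>0$. Since $n/N$ converges, the range $|\beta N-1|\le\alpha$ contains a fixed interval of values of $\beta n$ for all large $N$. ∎

## 5 Conclusions

On the complete graph, all configurations with the same color counts are equivalent, so flattening the distribution of the counts leaves no bottleneck. In our examples a bottleneck lies inside the fibers, where no reweighting can reach it. The theorems do not cover interpolants that refer to individual blocks or gadgets by name, nor moves that recolor a whole large block or main gadget at once.

Theorem 4.1 uses both pinned vertices and large degrees, and its constants depend on $k$. We leave open whether it holds without pinned vertices, and whether it holds on graphs whose maximum degree is bounded independently of $k$.
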